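Claude

*Autonomous unpublished manuscript*

Letter

# The Worst-Case Peak Gain of Dual Gradient Dynamics for Smooth Strongly Convex Problems With $m$ Linear Constraints Is $2^{\Theta(m)}$

Dear editor,

A primal-dual dynamical system (PDDS) that runs as a feedback controller sees the constraints only through inexact measurements. Exponential convergence is valued largely because it turns a bound on such errors into a bound on the constraint violation. The ratio of the two amplitudes is the peak gain. A gain obtained in this way blows up as the convergence rate tends to zero, which can happen when constraints are nearly redundant. We ask whether the true gain blows up as well.

In [1], global exponential stability is proved for constraint matrices of full row rank. In [2], semi-global exponential stability is proved when only the active constraints are independent, and an example shows that it need not be global. In [3], the rank condition is removed for systems that minimize exactly over the primal variable, with a strong Slater condition when inequalities are present. These rates depend on a singular value or an error bound constant. Input-to-state estimates are given in [4] for equality constraints and in [5] for gradient flows, with gains that depend on the conditioning of the instance. Inequalities are handled in [6], [7] by regularizing the multipliers. The energy estimate of Brezis [8] needs no conditioning, but it controls only a mean square over time.

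In this letter, we consider smooth strongly convex problems with $m$ feasible linear constraints, without any rank or Slater condition. We prove that under bounded disturbances, the constraint violation of the projected dual gradient dynamics is at most an exponentially decaying term plus $2^{O(m)}$ times the disturbance amplitude. This gain depends on $m$ alone. We then show that exponential growth in $m$ does occur, even for the cost $\|x\|^2/2$. Finally, we extend the upper bound to the PDDS of [3] and to the classical projected primal-dual gradient dynamics. For the latter, the gain also depends on the curvature bounds of the cost and on the norm of the constraint matrix.

**Problem statement:**

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad \text{s.t. } A_1x=b_1,\ A_2x\le b_2 \tag{1}$$

with $m_1$ equalities and $m_2$ inequalities. Put $m=m_1+m_2$, $H=[A_1^T,A_2^T]^T\neq0$, $h=[b_1^T,b_2^T]^T$ and $\mathbb D=\mathbb R^{m_1}\times\mathbb R^{m_2}_+$. Vector norms are Euclidean, $\mathcal P$ denotes projection, and $\mathcal T_{\mathbb D}(\lambda)$ is the tangent cone to $\mathbb D$ at $\lambda$.

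**Assumption 1:** The function $f$ is $\mu_f$-strongly convex, $\nabla f$ is $l_f$-Lipschitz, and (1) is feasible.

Let $x^*$ be the solution of (1). Let $x(\lambda)$ minimize $f(x)+\langle\lambda,Hx-h\rangle$, and let $-g(\lambda)$ be the minimum value. Then $g$ is convex, and $\nabla g(\lambda)=h-Hx(\lambda)$ is Lipschitz with constant $l_d=\|H\|^2/\mu_f$. Set $G=g$ on $\mathbb D$ and $G=+\infty$ elsewhere. As the constraints are linear, $G$ attains its minimum $G^*$ on a nonempty set $\Lambda^*$. The optimality residual is

$$\sigma(\lambda)=\operatorname{dist}(0,\partial G(\lambda))=\|\mathcal P_{\mathcal T_{\mathbb D}(\lambda)}(Hx(\lambda)-h)\|. \tag{2}$$

Let $S$ be the static sensitivity of (1), that is, the least constant such that any feasible change $h\to h+\Delta$ moves the solution by at most $S\|\Delta\|$. If $\Delta$ is the projected vector in (2), then $(x(\lambda),\lambda)$ satisfies the optimality conditions for $h+\Delta$. Hence the constraint violation and the primal error obey

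$$\|\mathcal P_{\mathbb D}(Hx(\lambda)-h)\|\le\sigma(\lambda),\qquad \|x(\lambda)-x^*\|\le S\sigma(\lambda). \tag{3}$$

The sensitivity is bounded independently of $h$:

$$S\le\chi\sqrt{l_f/\mu_f}. \tag{4}$$

Here $1/\chi$ is the least singular value among all matrices formed by linearly independent rows of $H$. Bounds of this type are classical [9], [10], and Appendix B includes a proof.

The disturbed projected dual gradient dynamics is

$$x(t)=x(\lambda(t)),\qquad \dot\lambda=\mathcal P_{\mathcal T_{\mathbb D}(\lambda)}\big(Hx-h+w(t)\big),\qquad \lambda(0)\in\mathbb D \tag{5}$$

where $w$ is measurable and $\|w(t)\|\le\delta$. The disturbed constraints need not be feasible. System (5) is equivalent to $\dot\lambda+\partial G(\lambda)\ni w$ and has a unique global solution [8].

The worst-case peak gain $\gamma_m$ is the least $\gamma\in[0,\infty]$ such that

$$\limsup_{t\to\infty}\|\mathcal P_{\mathbb D}(Hx(t)-h)\|\le\gamma\delta$$

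along (5), for every problem with $m$ constraints satisfying Assumption 1, every initial condition and every such disturbance.

**Main results:** We first bound $\gamma_m$ from above, then from below, and then turn to other systems.

*A gain that depends only on the number of constraints:*

Throughout, $\Gamma_m=40m\cdot256^m$.

**Theorem 1:** Let Assumption 1 hold. For each $\lambda(0)\in\mathbb D$ there are $\alpha\ge0$ and $\beta>0$, independent of $w$ and $\delta$, such that the solution of (5) satisfies, for all $t\ge0$,

$$\|\mathcal P_{\mathbb D}(Hx(t)-h)\|\le\sigma(\lambda(t))\le\alpha e^{-\beta t}+\Gamma_m\delta \tag{6}$$

$$\|x(t)-x^*\|\le S\,(\alpha e^{-\beta t}+\Gamma_m\delta). \tag{7}$$

If $\lambda(0)\in\Lambda^*$, one can take $\alpha=0$.

*Proof:* See Appendix B. ■

The constants $\alpha$ and $\beta$ depend on the instance. Poor conditioning can therefore lengthen the transient, but it cannot raise the lasting violation above $\Gamma_m\delta$. The reason is the following property of all convex gradient flows in finite dimension.

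**Lemma 1:** Let $G:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be any proper closed convex function, and let $\sigma=\operatorname{dist}(0,\partial G(\cdot))$. Suppose that $u\in H^1(t_0,T;\mathbb R^m)$ satisfies $\dot u+\partial G(u)\ni w$ almost everywhere, and that $\int_s^T\|w\|^2\le\delta^2(T-s)$ for all $s\in[t_0,T]$. Then

$$\sigma(u(T))\le\liminf_{s\uparrow T}\sigma(u(s))\le256^m\max\{\sigma(u(t_0)),\,40m\delta\}. \tag{8}$$

**Corollary 1:** For any such $G$, if $\partial G(u(0))\ne\emptyset$ and $\|w(t)\|\le\delta$, then the solution of $\dot u+\partial G(u)\ni w$ is Lipschitz on $[0,\infty)$ with constant $256^m\max\{\sigma(u(0)),40m\delta\}+2\delta$.

*Proofs:* See Appendix A. ■

No such bound holds in infinite-dimensional Hilbert spaces, even for quadratic $G$ [11].

To prove Lemma 1, we suppose that the residual climbs through many dyadic levels. Convexity then forces the subgradients at the last visits to these levels to be almost pairwise obtuse, and $\mathbb R^m$ has room for only $O(m)$ such vectors. The starting point is the energy estimate of [8]. Using convexity to confine the future of a descent curve goes back to [12], and the final count is a variant of the bound on obtuse families in [13].

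*Exponential amplification by redundant inequalities:*

**Theorem 2:** There is an absolute constant $q$ such that, for every integer $J\ge1$, the following holds. There is a problem

$$\min\ \tfrac12\|x\|^2,\qquad\text{s.t. } x=0,\ A_2x\le b_2 \tag{9}$$

with $b_2>0$ and at most $qJ$ constraints, and a disturbance with $\|w(t)\|\le6$, such that the solution of (5) from the equilibrium $\lambda(0)=0$ satisfies

$$\limsup_{t\to\infty}\|x(t)\|\ge(4/3)^{J/2}.$$

Consequently, $\gamma_m=2^{\Theta(m)}$ as $m\to\infty$.

*Proof:* See Appendix C. ■

Problem (9) satisfies the strong Slater condition of [3], has a unique multiplier, and has $S\le1$. So (7) is also of the right exponential order. Without its inequalities, which are all inactive at the solution, (9) has gain $1$.

The inequalities act as a train of $J$ gears, each turning 20 times more slowly than the previous one and carrying a larger residual. The construction is in the spirit of Whitney's function that is nonconstant on a connected set of critical points [14].

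*Other primal-dual dynamical systems:*

With a disturbance, the PDDS of [3] reads

$$x(t)=x(\lambda(t)),\qquad\dot\lambda=-\lambda+\mathcal P_{\mathbb D}\big(\lambda+\upsilon(Hx-h+w)\big) \tag{10}$$

where $0<\upsilon\le1/l_d$. The projected primal-dual gradient dynamics reads

$$\dot x=-\nabla f(x)-H^T\lambda+w_0,\qquad\dot\lambda=\mathcal P_{\mathcal T_{\mathbb D}(\lambda)}(Hx-h+w). \tag{11}$$

**Theorem 3:** Let Assumption 1 hold, let $\lambda(0)\in\mathbb D$, and let $\|w(t)\|,\|w_0(t)\|\le\delta$. For each of (10) and (11) there are $\alpha,\beta>0$, independent of the disturbances, such that for all $t\ge0$,

$$\|\mathcal P_{\mathbb D}(Hx(t)-h)\|\le\alpha e^{-\beta t}+C\Gamma_m^4\delta$$

$$\|x(t)-x^*\|\le(S+\|H\|^{-1})(\alpha e^{-\beta t}+C\Gamma_m^4\delta).$$

For (10), $C$ is an absolute constant. For (11), it depends only on $\mu_f$, $l_f$ and $\|H\|$.

*Proof:* See Appendix D. ■

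No regularization and no separation of time scales is required in (11).

**Illustrative examples:**

First, let $f(x)=(x-2)^2/2$, with constraints $x\le0$ and $x\le\varepsilon$, where $\varepsilon>0$. Here $\Lambda^*=\{(2,0)\}$ and $S=1$. Under the constant disturbance $w=(0,2\varepsilon)$, the point $\lambda=(0,2+\varepsilon)$ is an equilibrium of (5). Any estimate of $\operatorname{dist}(\lambda,\Lambda^*)$ that is linear in $\delta$ must therefore have gain at least $\sqrt2/\varepsilon$. The gains in (6) and (7) do not depend on $\varepsilon$, so they cannot be read off from such a state estimate.

Second, let $f$ be quadratic, let all constraints be equalities, and let $\lambda(0)\in\Lambda^*$. In an eigenbasis of $\nabla^2g$, the components of $\xi=\nabla g(\lambda)$ satisfy $\dot\xi_j=a_j(w_j-\xi_j)$ with $a_j\ge0$. Hence $|\xi_j|\le\delta$ and $\sigma\le\sqrt m\,\delta$. This order is attained for $a_j=4^j$. Let $w$ be the $j$th unit vector when $1-t\in[4^{-j},2\cdot4^{-j}]$, and zero otherwise. Then $\sigma(\lambda(1))=(e^{-1}-e^{-2})\sqrt m$. For quadratic costs, inequalities thus raise the worst-case amplification from order $\sqrt m$ to $2^{\Theta(m)}$.

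**Conclusions:** For smooth strongly convex problems with $m$ feasible linear constraints, the peak gain of (5) is bounded uniformly over all data, and its worst case is $2^{\Theta(m)}$. Upper bounds of the same form hold for (10) and (11), with the constants described in Theorem 3. The lower bound is proved only for (5), and the base of the exponential is not determined. The matrices in Theorem 2 are badly scaled, and we do not know whether well-conditioned constraints admit a polynomial gain.

**Appendix A:**

*Proof of Lemma 1:* The function $\sigma$ is lower semicontinuous because $\partial G$ has a closed graph. This gives the first inequality in (8). For the second, we may assume $\sigma(u(t_0))<\infty$.

Step 1: Derive an energy inequality. Put $\xi=w-\dot u\in\partial G(u)$. Since $\dot u$ and $\xi$ are square integrable, $G(u(\cdot))$ is absolutely continuous with derivative $\langle\xi,\dot u\rangle$ [8, Lemma 3.3]. For any $P\in\partial G(u(s))$, convexity gives

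$$0\le G(u(T))-G(u(s))-\langle P,u(T)-u(s)\rangle=\int_s^T\langle\xi-P,\dot u\rangle.$$

Expanding squares shows that $2\langle\xi-P,\dot u\rangle=\|w\|^2+\|P\|^2-\|\xi\|^2-\|\dot u+P\|^2$. Therefore

$$\int_s^T\big(\|\xi\|^2+\|\dot u+P\|^2\big)\le(\|P\|^2+\delta^2)(T-s). \tag{12}$$

Step 2: Select one subgradient at each level. Fix $R_0>\max\{\sigma(u(t_0)),40m\delta\}$, and put $R_k=2^kR_0$ for $0\le k\le8m$. Suppose that the lower limit in (8) exceeds $R_{8m}$. By lower semicontinuity, there is a last time $s_k\in[t_0,T)$ with $\sigma(u(s_k))\le R_k$, and $s_0\le\dots\le s_{8m}$.

Let $\tau_k=T-s_k$, and let $P_k$ be the least-norm element of $\partial G(u(s_k))$. Almost everywhere on $(s_k,T)$ we have $\|\xi\|>R_k\ge\|P_k\|$. Thus (12) and the Cauchy-Schwarz inequality give

$$\|P_k\|^2\ge R_k^2-\delta^2,\qquad u(s_k)-u(T)=\tau_k(P_k+e_k),\quad\|e_k\|\le\delta. \tag{13}$$

In particular, $\|P_k\|\ge0.99R_k$.

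Step 3: Bound the angles. Let $i<j$. By (12), $\int_{s_i}^T(\|\xi\|^2-R_i^2)\le\delta^2\tau_i$. The integrand is positive, and it exceeds $R_j^2-R_i^2$ on $(s_j,T)$. Hence $(R_j^2-R_i^2)\tau_j\le\delta^2\tau_i$. As $\delta\le R_i\le R_j-R_i$,

$$\frac{\tau_j}{\tau_i}\|P_j+e_j\|\le\frac{\delta^2(R_j+\delta)}{R_j^2-R_i^2}\le\delta.$$

So (13) yields $u(s_i)-u(s_j)=\tau_i(P_i+e)$ with $\|e\|\le2\delta$. Monotonicity of $\partial G$ gives $\langle P_i-P_j,P_i+e\rangle\ge0$. It follows that $\langle P_i,P_j\rangle\le\|P_i\|^2+2\delta(\|P_i\|+\|P_j\|)$, and so

$$\frac{\langle P_i,P_j\rangle}{\|P_i\|\|P_j\|}\le\frac1{0.99}\Big(2^{i-j}+\frac1{10m}\Big). \tag{14}$$

Step 4: Count dimensions. Let $W$ be the Gram matrix of the $8m+1$ unit vectors $P_k/\|P_k\|$. Write $W=I+W_+-W_-$, where $W_\pm$ are the entrywise positive and negative parts of $W-I$. By (14), each row sum of $W_+$ is at most $2.8/0.99<3$, so $\|W_+\|\le3$.

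By the Perron-Frobenius theorem, there is a unit vector $v$ with $v^TW_-v=\|W_-\|$. Since $v^TWv\ge0$, we get $\|W_-\|\le4$, and hence $\|W\|\le8$. But $W$ has rank at most $m$, so

$$8m+1=\operatorname{tr}W\le8m.$$

This is a contradiction. Letting $R_0$ decrease to its lower bound proves (8). ■

*Proof of Corollary 1:* The solution lies in $H^1$ on bounded intervals [8, Theorem 3.6]. By (12), $\int_s^T\|\xi\|\le(\sigma(u(s))+\delta)(T-s)$. Thus $\|u(T)-u(s)\|\le(\sigma(u(s))+2\delta)(T-s)$, and Lemma 1 bounds $\sigma(u(s))$. ■

**Appendix B:**

*Proof of Theorem 1 and of (4):*

Step 1: Establish gradient dominance on sublevel sets. This step is standard [15]. Fix $\lambda^*\in\Lambda^*$ and put $v=h-Hx^*=\nabla g(\lambda^*)$. Then $\langle v,\lambda^*\rangle=0$, and $\langle v,\lambda\rangle\ge0$ on $\mathbb D$. Since the conjugate of $f$ is $1/l_f$-strongly convex,

$$G(\lambda)-G^*\ge\langle v,\lambda\rangle+\|H^T(\lambda-\lambda^*)\|^2/(2l_f).$$

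Moreover, $\Lambda^*=\{\lambda\in\mathbb D:\langle v,\lambda\rangle=0,\ H^T\lambda=H^T\lambda^*\}$. Hoffman's theorem [16] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining system. So for every $V_0$ there is $\kappa>0$ such that, whenever $G(\lambda)-G^*\le V_0$,

$$\operatorname{dist}(\lambda,\Lambda^*)^2\le\kappa(G(\lambda)-G^*),\qquad G(\lambda)-G^*\le\kappa\,\sigma(\lambda)^2. \tag{15}$$

The second inequality follows from the first and from $G-G^*\le\sigma\cdot\operatorname{dist}(\cdot,\Lambda^*)$.

Step 2: Find a time with small residual. Along (5), the function $V=G(\lambda)-G^*$ satisfies $\dot V=\langle\xi,w-\xi\rangle\le(\delta^2-\sigma^2)/2$, where $\xi=w-\dot\lambda$. Suppose that $\sigma\ge2\delta$ throughout $[0,t]$. Then $\dot V\le-3\sigma^2/8$ there. By (15) with $V_0=V(0)$, $V$ decays exponentially on $[0,t]$. Also $(3t/16)\min_{[t/2,t]}\sigma^2\le V(t/2)$.

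Consequently, there are $\alpha_0,\beta>0$, independent of $w$ and $\delta$, such that every interval $[0,t]$ contains a time $t_0$ with

$$\sigma(\lambda(t_0))\le\max\{2\delta,\alpha_0e^{-\beta t}\}.$$

For $t\le1$ one takes $t_0=0$. Lemma 1 on $[t_0,t]$ and (3) now give (6) and (7). If $\lambda(0)\in\Lambda^*$, take $t_0=0$ for all $t$.

Step 3: Bound the static sensitivity. Let $x'$ solve the problem with data $h+\Delta$, and put $z=x'-x^*$. Let $H_i$ denote the rows of $H$, and regard equalities as always active. Define the cone

$$\mathcal K=\{y:\ H_iy\le0\text{ for }i\text{ active at }x^*,\ \ H_iy\ge0\text{ for }i\text{ active at }x'\}.$$

Write $z=z_1+z_2$ with $z_2=\mathcal P_{\mathcal K}z$. Then $z_1$ lies in the polar cone and is orthogonal to $z_2$. By Carathéodory's theorem, $z_1=H^T\nu$ with $\nu$ supported on independent rows. Here $\nu_i>0$ only if $i$ is active at $x^*$, and $\nu_i<0$ only if $i$ is active at $x'$. In these two cases $H_iz\le\Delta_i$ and $H_iz\ge\Delta_i$, respectively. Hence

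$$\|z_1\|^2=\langle\nu,Hz\rangle\le\langle\nu,\Delta\rangle\le\chi\|z_1\|\|\Delta\|.$$

The directions $z_2$ at $x^*$ and $-z_2$ at $x'$ are feasible. So $d=\nabla f(x')-\nabla f(x^*)$ satisfies $\langle d,z_2\rangle\le0$. Strong convexity and cocoercivity give $\sqrt{\mu_f/l_f}\,\|d\|\|z\|\le\langle d,z\rangle\le\|d\|\|z_1\|$, which proves (4). ■

**Appendix C:**

*Proof of Theorem 2:* We construct a polytope and a long path in it, each point of which is close to one of its own outer normals. A bounded disturbance then steers $x(t)$ along this path.

Step 1: Define one gear. Let $e_0,\dots,e_{39}$ be the standard basis of $\mathbb R^{40}$. All congruences are modulo 40. Put $v_i=0$ for $i\le0$ and $v_i=e_{i\bmod40}$ for $i\ge1$. Let $Z:\mathbb R\to\mathbb R^{40}$ be the piecewise linear curve with $Z(i)=v_i$.

The points $0,e_0,\dots,e_{39}$ are affinely independent. So for an integer $k$ and $|b|\le1/20$, there is an affine function $\ell_{k,b}$ such that, for all $i\ge0$,

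$$\ell_{k,b}(v_i)=\begin{cases}2/5-b,& i\equiv k\\ 2/5+b,& i\equiv k+1\\ 0,&\text{otherwise.}\end{cases}$$

Note that $0\le\ell_{k,b}(Z(s))\le9/20$ for all $s$.

Step 2: Couple two gears. Let $p>0$ with $20p\notin\mathbb Z$, and put $i=\lfloor p\rfloor$ and $k=\lfloor20p+1\rfloor$. Let $\ell=0$ if $i=0$, and let $\ell=\ell_{i,b}$ with $|b|\le1/20$ if $i\ge1$. Define

$$c(s)=\langle Z(p),Z(s)\rangle-\ell(Z(s)).$$

We claim that for some $|b'|\le1/20$, the function

$$\Psi(s)=\tfrac43c(s)+\ell_{k,b'}(Z(20s+1)) \tag{16}$$

attains its maximum over $\mathbb R$ at $s=p$.

Put $\theta=p-i$ and $I=[(k-1)/20,k/20]$, so that $p\in I\subset[i,i+1]$. On $[i,i+1]$, the function $c$ is affine. Its slope is $\theta$ if $i=0$ and $2\theta-1-2b$ otherwise. At an integer $j\ge0$, the definitions give

$$c(j)\le c(i)\ \text{ if }j\equiv i,\qquad c(j)\le c(i+1)\ \text{ if }j\equiv i+1,\qquad c(j)=0\ \text{ otherwise.} \tag{17}$$

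We need three further facts.

(a) $c\ge0$ on $I$. This is clear if $i=0$. If $i\ge1$ and $s\in I$, then $\langle Z(p),Z(s)\rangle\ge\theta^2+(1-\theta)^2-1/20\ge9/20$.

(b) $c(s)\le c(p)+1/4$ for all $s$. By (17) and (a), it suffices to test $s=i$ and $s=i+1$. If $i=0$, the excess over $c(p)$ is at most $\theta-\theta^2\le1/4$. If $i\ge1$, the two excesses are $\theta(1-2\theta+2b)$ and $(1-\theta)(2\theta-1-2b)$. Each is at most $1/8+1/10$.

(c) If $\bar s\in I$ and $s-\bar s\in2\mathbb Z$, then $c(s)\le c(\bar s)$. When $s\ge0$ and $s\equiv\bar s$, this follows by interpolating (17). Otherwise, $s<0$ or $s$ is congruent to a point of $[i+2,i+39]$. Then $\langle Z(p),Z(s)\rangle=0$, so $c(s)\le0\le c(\bar s)$.

Now let $b'$ be $-1/30$ times the slope of $c$ on $I$. Then $|b'|\le11/300$, and $\Psi$ is constant on $I$. The function $\Psi$ is piecewise linear, and it is constant for $s\le-1/20$. It therefore suffices to test the points at which $j=20s+1$ is a nonnegative integer.

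If $j\not\equiv k,k+1$, then (b) gives $\Psi(s)\le\frac43c(p)+\frac13$, whereas $\Psi(p)\ge\frac43c(p)+\frac7{20}$. If $j\equiv k$ or $j\equiv k+1$, let $\bar s$ be the corresponding endpoint of $I$. The second term of (16) has the same value at $s$ and $\bar s$, and $s-\bar s\in2\mathbb Z$. So (c) gives $\Psi(s)\le\Psi(\bar s)=\Psi(p)$. This proves the claim.

Step 3: Assemble the train. The curve $s\mapsto(Z(s),Z(20s+1))$ is polygonal and has finitely many distinct vertices. Its convex hull $Q$ is thus a fixed polytope, described by some number $q_0$ of linear inequalities. Put $\varrho=\sqrt{4/3}$ and

$$\Pi=\{(z_0,\dots,z_J):\ (\varrho^{-j}z_j,\varrho^{1-j}z_{j-1})\in Q,\ 1\le j\le J\}.$$

Then $\Pi=\{z\in\mathbb R^{40(J+1)}:Fz\le d\}$ for a system of $q_0J$ inequalities.

For $s\ge0$, put $s_0=s$ and $s_j=(s_{j-1}-1)/20$, and define

$$z(s)=\big(\varrho^jZ(s_j)\big)_{j=0}^J\in\Pi.$$

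Let $N=1+20+\dots+20^J$, so that $s_J=1$ when $s=N$. Then $z(0)=0$, whence $d\ge0$, and $\|z(N)\|\ge\varrho^J$. The curve $z$ is affine between consecutive integers, and its speed is at most $(2\sum_j(\varrho/20)^{2j})^{1/2}<2$.

Fix a noninteger $s\in(0,N)$. Then no $s_j$ is an integer, and $s_J<1$. Start with $\ell_J=0$, and define affine functions $\ell_{J-1},\dots,\ell_0$ as follows. If $s_j<0$, set $\ell_{j-1}=0$. If $s_j>0$, apply Step 2 with $p=s_j$ and $\ell=\ell_j$, and set $\ell_{j-1}=\ell_{k,b'}$. At each stage $\ell_j$ has the form required in Step 2, because $s_{j-1}>1$ exactly when $s_j>0$.

Let $a_j$ be the gradient of $\ell_j$. For $1\le j\le J$, consider the linear function

$$(z_0,\dots,z_J)\mapsto\varrho^j\langle Z(s_j)-a_j,z_j\rangle+\varrho^{j-1}\langle a_{j-1},z_{j-1}\rangle.$$

It vanishes if $s_j<0$. If $s_j>0$, it equals $\varrho^{2j-2}\Psi$ plus a constant on the rescaled curve that generates $Q$. In both cases it is maximized over $\Pi$ at $z(s)$.

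Summing over $j$ gives an outer normal $n(s)$ to $\Pi$ at $z(s)$. Its blocks are $\varrho^jZ(s_j)$ for $j\ge1$, and $a_0$ for $j=0$. Therefore

$$\|n(s)-z(s)\|=\|a_0-Z(s_0)\|\le\tfrac9{20}\sqrt{40}+1<4.$$

By Farkas' lemma, for each $k=0,\dots,N-1$ we have $n(k+\frac12)=F^T\nu_k$, where $\nu_k\ge0$ is supported on the inequalities active at $z(k+\frac12)$. These inequalities are active on the whole segment $[z(k),z(k+1)]$. Join the points

$$(0,0),\ (z(0),\nu_0),\ (z(1),\nu_0),\ (z(1),\nu_1),\ \dots,\ (z(N),\nu_{N-1})$$

by segments. This gives a Lipschitz path $(y(r),\nu(r))$, $0\le r\le1$, with

$$Fy\le d,\qquad\nu\ge0,\qquad\langle\nu,d-Fy\rangle=0,\qquad\|F^T\nu-y\|\le5. \tag{18}$$

Step 4: Realize the path as a trajectory. For a large number $L$, take $A_2=LF$ and $b_2=Ld+L^{-1}\mathbf 1>0$ in (9). For $0\le t\le e^L-1$, put $\tau=e^L-t$ and $r=1-(\ln\tau)/L$. Define $\lambda=(\phi,\varphi)$ by

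$$\phi=-y(r)-\tau F^T\nu(r),\qquad\varphi=\tau\nu(r)/L.$$

Then $\lambda(0)=0$ and $x(\lambda)=-\phi-A_2^T\varphi=y(r)$. Choose $w=(w_1,w_2)$ with $w_1=\dot\phi-y$ and $w_2=\dot\varphi+L^{-1}\mathbf 1$. This gives

$$Hx-h+w-\dot\lambda=\big(0,\,L(Fy-d)\big).$$

By (18), this vector is normal to $\mathbb D$ at $\lambda$, so $\lambda$ solves (5).

Since $\dot r=1/(L\tau)$ and $\tau\ge1$, we have $w_1=F^T\nu-y+O(1/L)$ and $w_2=O(1/L)$, uniformly in $t$. Thus $\|w\|\le6$ for large $L$. At the final time, $\|x\|=\|z(N)\|\ge(4/3)^{J/2}$.

Here $\Lambda^*=\{0\}$. When $w=0$, every trajectory tends to $0$, by Steps 1 and 2 of Appendix B. Two trajectories with the same disturbance never move apart, because $\partial G$ is monotone. Repeating the above disturbance after sufficiently long pauses therefore gives the asserted upper limit.

The number of constraints is $40(J+1)+q_0J\le qJ$, where $q=q_0+80$. The violation is at least $\|x\|$, and trivial constraints $0\le1$ can be added freely. Together with Theorem 1, this gives $\frac16(4/3)^{\lfloor m/q\rfloor/2}\le\gamma_m\le\Gamma_m$ for $m\ge q$. ■

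**Appendix D:**

We view each system as a dual gradient flow with an additional disturbance that is paid for by dissipation.

**Lemma 2:** Let Assumption 1 hold, and let $\tilde G$ be a positive multiple of $G$. Let $u$ be a locally Lipschitz curve in $\mathbb D$ with $\dot u+\xi=\tilde w$ and $\xi\in\partial\tilde G(u)$. Let $b$ be measurable and locally bounded, and let $\rho\ge0$ with $\rho^2$ locally Lipschitz. Suppose that, almost everywhere,

$$\|\tilde w\|\le b,\qquad\rho^2\le K(\|\xi\|^2+b^2),\qquad K\tfrac{d}{dt}\rho^2\le-b^2+\eta\rho^2+\omega^2 \tag{19}$$

where $K\ge1$, $\omega\ge0$ and $\eta=1/(4K\Gamma_m^2)$. Then $\rho(t)\le\alpha e^{-\beta t}+3K\Gamma_m\omega$, where $\alpha,\beta>0$ depend only on $\tilde G$, $K$, $u(0)$ and $\rho(0)$.

*Proof:* Here $\sigma$ refers to $\tilde G$. Put $\psi=\sigma(u)^2+\rho^2$, so that $\psi\le2K(\|\xi\|^2+b^2)$. Put $V=\tilde G(u)-\min\tilde G+K\rho^2$. Since $\langle\xi,\dot u\rangle\le(b^2-\|\xi\|^2)/2$ and $\eta K\le1/4$,

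$$\dot V\le-\tfrac14(\|\xi\|^2+b^2)+\omega^2\le-\psi/(8K)+\omega^2.$$

As long as $\psi\ge16K\omega^2$, we have $\dot V\le-\psi/(16K)$, and (15) gives $V\le(\kappa+K)\psi$. As in Step 2 of Appendix B, every interval $[0,t]$ thus contains a time $t_0$ with $\psi(t_0)\le16K\omega^2+\alpha_0^2e^{-2\beta t}$.

Let $T$ maximize $\rho$ on $[t_0,t]$. If $T=t_0$, we are done. Otherwise, integrating the last inequality of (19) gives

$$\int_s^Tb^2\le\tilde\delta^2(T-s)\quad\text{for all }s\in[t_0,T],\qquad\tilde\delta^2=\eta\rho(T)^2+\omega^2.$$

By Lemma 1, there are times $s\uparrow T$ with $\sigma(u(s))^2\le256^{2m}\psi(t_0)+\Gamma_m^2\tilde\delta^2+o(1)$. Average the second inequality of (19) over $(s,T)$, apply (12), and pass to the limit. This gives

$$\rho(T)^2\le K256^{2m}\psi(t_0)+2K\Gamma_m^2\tilde\delta^2.$$

Since $2K\Gamma_m^2\eta=1/2$, we obtain $\rho(T)^2\le2K256^{2m}\psi(t_0)+4K\Gamma_m^2\omega^2$. The bound on $\psi(t_0)$ and the inequality $\rho(t)\le\rho(T)$ complete the proof. ■

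*Proof of Theorem 3:* Both systems have locally Lipschitz global solutions with $\lambda(t)\in\mathbb D$. Derivatives are taken almost everywhere.

Step 1: Treat system (10). Put

$$a=\upsilon\nabla g(\lambda),\quad u=\mathcal P_{\mathbb D}(\lambda-a),\quad r=u-\lambda,\quad E=\upsilon\nabla g(u)-a.$$

Then $\dot\lambda=r+w'$ with $\|w'\|\le\delta':=\upsilon\delta$. Moreover, $\xi=E-r\in\partial(\upsilon G)(u)$ and $\dot u+\xi=w'+\dot r+E$.

Since $\upsilon l_d\le1$, cocoercivity gives $\|\dot a\|^2\le\langle\dot a,\dot\lambda\rangle$ and $\|E\|^2\le\langle E,r\rangle$. In particular, $\|\dot a\|\le\|\dot\lambda\|$, $\|\dot r\|\le2\|\dot\lambda\|$, and $\|E\|,\|\xi\|\le\|r\|$. Firm nonexpansiveness of $\mathcal P_{\mathbb D}$ gives $\langle\dot\lambda+\dot r,\dot r+\dot a\rangle\le0$. Together with cocoercivity, this implies

$$2\langle\dot\lambda,\dot r\rangle+\langle\dot a,\dot\lambda\rangle\le-\|\dot r\|^2.$$

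Let $B=\upsilon(g(u)-g(\lambda))-\langle a,r\rangle$. Then $0\le B\le\|r\|^2/2$ and $\dot B=\langle E,\dot u\rangle-\langle\dot a,r\rangle$. Define $\rho^2=\|r\|^2-B$ and $b=\|\dot r\|+\|E\|+\delta'$. We obtain

$$\begin{aligned}\tfrac d{dt}\rho^2&=2\langle\dot\lambda,\dot r\rangle+\langle\dot a,\dot\lambda\rangle-\langle E,r+\dot r\rangle-\langle w',2\dot r+\dot a+E\rangle\\&\le-\tfrac12(\|\dot r\|^2+\|E\|^2)+\delta'(6\|r\|+5\delta')\\&\le-b^2/6+9\delta'(\rho+\delta').\end{aligned}$$

Also $\rho\le\|r\|\le\|\xi\|+b$. By Young's inequality, (19) holds with $K=6$ and $\omega=C\Gamma_m\upsilon\delta$, for an absolute constant $C$. As $\|r\|\le\sqrt2\rho$, Lemma 2 bounds $\|r\|/\upsilon$ by an exponentially decaying term plus an absolute multiple of $\Gamma_m^2\delta$.

Comparing components gives $\|\mathcal P_{\mathbb D}(Hx-h)\|\le\|r\|/\upsilon$. By (3),

$$\|x-x^*\|\le S\sigma(u)+\|H\|\|r\|/\mu_f\le(S+\|H\|^{-1})\|r\|/\upsilon.$$

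This proves the theorem for (10).

Step 2: Treat system (11). Here $C\ge1$ denotes constants that depend only on $\mu_f$, $l_f$ and $\|H\|$. For $\varepsilon\in(0,1]$, to be chosen below, put

$$p=Hx-h,\quad y=\mathcal P_{\mathbb D}(\lambda+\varepsilon p),\quad r=(y-\lambda)/\varepsilon,$$

$$e=\nabla f(x)+H^T\lambda,\quad\hat e=\nabla f(x)+H^Ty,\quad\rho^2=\|\hat e\|^2+\|r\|^2.$$

The curve $u=\lambda$ solves $\dot u+\xi=\tilde w$ with $\xi\in\partial G(u)$ and $\tilde w=w+H(x-x(\lambda))$. Since $\|x-x(\lambda)\|\le\|e\|/\mu_f$, we may take $b=\delta+(1+\|H\|/\mu_f)\|e\|$. Comparing components gives $\|r\|\le\|\mathcal P_{\mathcal T_{\mathbb D}(\lambda)}p\|\le\|\xi\|+b$. Hence $\rho^2\le C(\|\xi\|^2+b^2)$.

Let $\mathcal F$ consist of the equality indices and the indices with $y_i>0$.

- For $i\in\mathcal F$, we have $r_i=p_i$, $\dot r_i=H_i\dot x$, $|\dot\lambda_i-r_i|\le|w_i|$ and $\dot y_i=\dot\lambda_i+\varepsilon H_i\dot x$.
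- For $i\notin\mathcal F$, we have $\dot y_i=0$, $r_i=-\lambda_i/\varepsilon$ and $p_i\le0$. Hence $r_i\dot r_i\le|r_i||w_i|/\varepsilon$.

Let $r_{\mathcal F}$ agree with $r$ on $\mathcal F$ and vanish elsewhere, and let $\zeta=\frac d{dt}\nabla f(x)$. Then

$$\tfrac12\tfrac d{dt}\rho^2\le-\langle\dot x,\zeta\rangle+\langle\hat e+\dot x,\ \zeta+H^Tr_{\mathcal F}\rangle+C\varepsilon\rho\|\dot x\|+C\rho\delta/\varepsilon.$$

Now $\hat e+\dot x=\varepsilon H^Tr+w_0$, $\|\zeta\|\le l_f\|\dot x\|$ and $\|\dot x\|\le C\rho+\delta$. Also $\langle\dot x,\zeta\rangle\ge\mu_f\|\dot x\|^2\ge\mu_f(\|e\|^2/2-\delta^2)$. Young's inequality yields

$$\tfrac d{dt}\rho^2\le-b^2/C+C\varepsilon\rho^2+C\delta^2/\varepsilon^3.$$

Choose $K$ at least as large as these constants, which do not depend on $\varepsilon$, and then set $\varepsilon=\eta/K^2$. Now (19) holds with $\omega=C\Gamma_m^3\delta$, and Lemma 2 gives $\rho\le\alpha e^{-\beta t}+C\Gamma_m^4\delta$.

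Finally, $\|\mathcal P_{\mathbb D}p\|\le\|r\|\le\rho$. The vector $p-r$ is normal to $\mathbb D$ at $y$, and $\|x-x(y)\|\le\|\hat e\|/\mu_f$, so $\sigma(y)\le C\rho$. By (3), $\|x-x^*\|\le C(S+\|H\|^{-1})\rho$. ■
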